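# A Sharp Lower Bound for Newton-ADMM on the Exponential Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast Newton-ADMM, the semismooth Newton method of Ali, Wong and Kolter, converges locally on problems with exponential cones. The projection onto this cone is strongly semismooth except at the nonzero points of one line, where its worst relative linearization error at distance $t$ is asymptotic to $1/\log^2(1/t)$. Hence, near a solution with invertible generalized Jacobians, and with accurate linear solves, the method reaches accuracy $\delta$ within $(\frac12+o(1))\log(1/\delta)/\log\log(1/\delta)$ iterations. A strongly convex quadratic on a single cone attains this count, so no order of convergence above one can be guaranteed. With five cones, the local lower bound holds for every choice of real step sizes along exact Newton directions. Under the same assumptions, we prove the upper bound with constant $1$ for every locally Lipschitz equation definable in an o-minimal structure, and we show that this constant is also attained.

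## 1 Introduction and related work

A *cone program* has the form
$$
\text{minimize}\quad c^Tx\qquad\text{subject to}\quad b-Ax\in\mathcal K,\tag{1}
$$
where $\mathcal K$ is a closed convex cone. In most applications, $\mathcal K$ is a product of nonnegative orthants, second-order cones, positive semidefinite cones, and *exponential cones*. The last of these are used to model entropies and logistic losses.

Ali, Wong and Kolter (2017) proposed solving (1) by applying a nonsmooth Newton method to the residual of the alternating direction method of multipliers (ADMM), as implemented in SCS (O'Donoghue et al., 2016). They also specialized the resulting method, *Newton-ADMM*, to other ADMM splittings. Their argument for quadratic convergence uses the *strong semismoothness* of the projections onto the first three cones (Sun and Sun, 2002; Chen, Sun and Sun, 2003). For the exponential cone, they state only semismoothness and superlinear convergence, without a rate.

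In this paper, we find out how much of this gap can be closed. Write
$$
\Lambda(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)},
$$
and recall that a quadratically convergent method reaches accuracy $\delta$ in $O(\log\log(1/\delta))$ iterations. The following results concern runs near a solution with invertible generalized Jacobians, with linear solves whose relative error is at most proportional to the residual.

- With the four cones above, $(\frac12+o(1))\Lambda(\delta)$ iterations suffice. Convergence is quadratic unless, at the solution, an exponential cone projection is evaluated on one exceptional line.
- The count $(\frac12+o(1))\Lambda(\delta)$ is attained with one exponential cone, from an open set of starting points. With five cones, it cannot be beaten by any line search that keeps the iterates near the solution.
- For every *tame* (i.e., o-minimally definable) locally Lipschitz equation, $(1+o(1))\Lambda(\delta)$ iterations suffice, and this count is also attained.

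Thus the exponential cone is within a factor of two of the worst case over all tame problems. We also prove the one-cone lower bound for the generic solver, whose Jacobians are singular at solutions, provided its homogenizing variable stays bounded above and away from zero.

The closest earlier work is by Bolte, Daniilidis and Lewis (2009). They showed that tame Lipschitz maps are semismooth, and that semialgebraic ones are semismooth of some positive order. Their results give no rate for general tame maps, and our upper bound refines their curve selection argument to supply one. Chen, Ma and Sun (2025) constructed, for each $p>0$, a slice of a semidefinite cone whose projection is not $p$-order semismooth. Each of these sets is semialgebraic, so it retains some positive order. Here a single standard cone has no positive order, and the loss persists along entire Newton trajectories. Lindstrom, Lourenço and Pong (2023) found logarithmic behavior in the error bounds for exponential cone feasibility problems; the same boundary geometry drives our examples. We parametrize the projection as in Friberg (2023).

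Section 2 reviews the background. Section 3 analyzes the projection, Section 4 gives the upper bounds, and Section 5 gives the matching examples. Section 6 discusses their scope. All proofs are in the supplement.

## 2 Background

### 2.1 Cones

Norms are Euclidean, and $e_1,e_2,e_3$ is the standard basis of $\mathbf R^3$. The projections onto a closed convex cone $\mathcal K$ and its polar $\mathcal K^\circ=-\mathcal K^*$ satisfy $P_{\mathcal K}+P_{\mathcal K^\circ}=I$. The exponential cone and its polar are
$$
\mathcal K_{\exp}=\operatorname{cl}\{p: p_2>0,\ p_2e^{p_1/p_2}\le p_3\},\qquad
\mathcal K_{\exp}^\circ=\operatorname{cl}\{s: s_1>0,\ s_1e^{s_2/s_1-1}\le -s_3\}.
$$

### 2.2 Semismooth operators

**The modulus.** Let $G$ be locally Lipschitz, with Clarke generalized Jacobian $\mathcal J_G$ (Clarke, 1990). Define
$$
m_G(z;t)=\max\left\{\frac{\|G(z+h)-G(z)-Jh\|}{t}:\ \|h\|=t,\ J\in\mathcal J_G(z+h)\right\}.
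$$
A directionally differentiable $G$ is *semismooth* at $z$ if $m_G(z;t)\to0$ as $t\downarrow 0$. It is *$p$-order semismooth* if $m_G(z;t)=O(t^p)$, and *strongly semismooth* if this holds with $p=1$.

The generalized Jacobian is unchanged if a null set is omitted from its definition (Fabián and Preiss, 1987). We may therefore prove estimates almost everywhere, and then take limits and convex combinations.

**Projections.** Let $P=P_{\mathcal K}$ and $D\in\mathcal J_P(w)$. Then $D$ is symmetric, with $0\preceq D\preceq I$. Differentiating $P(w+tw)=P(w+tP(w))=(1+t)P(w)$ gives $Dw=DP(w)=P(w)$. So, for $w=w^\star+h$, the linearization error is
$$
r:=P(w^\star+h)-P(w^\star)-Dh=Dw^\star-P(w^\star).\tag{2}
$$

**Tame maps.** A set or map is *tame* if it is definable in an o-minimal expansion of the real field (van den Dries, 1998). This includes everything defined by first-order formulas in polynomials and $\exp$ (Wilkie, 1996), such as $P_{\mathcal K_{\exp}}$. Tame locally Lipschitz maps are directionally differentiable.

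### 2.3 Newton-ADMM

At the iterate $z^{(k)}$, the method chooses $J\in\mathcal J_F(z^{(k)})$ and a direction satisfying
$$
\|F(z^{(k)})+J\Delta^{(k)}\|\le\varepsilon^{(k)}\|F(z^{(k)})\|.
$$
It then sets $z^{(k+1)}=z^{(k)}+t\Delta^{(k)}$. The step size is found by backtracking from $t=1$ until $\|F(z^{(k+1)})\|^2<(1-\alpha t)\|F(z^{(k)})\|^2$, where $\alpha\in(0,\frac12)$.

**The generic solver.** For (1), let $z=(\tilde u,u,v)$ with $u=(x,y,\tau)$, let $\mathcal C=\mathbf R^n\times\mathcal K^*\times\mathbf R_+$, and put
$$
F(z)=\begin{bmatrix}(I+Q)\tilde u-u-v\\ u-P_{\mathcal C}(\tilde u-v)\\ \tilde u-u\end{bmatrix},\qquad
Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix}.\tag{3}
$$
The middle block of $v$ is the slack $s$. This map is positively homogeneous, so $Jz=F(z)$. In particular, its Jacobians at nonzero solutions are singular.

**The specialized solver.** For the problem
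$$
\text{minimize}\quad\tfrac12\theta^TM\theta-q^T\theta\qquad\text{subject to}\quad\theta\in\mathcal K,\tag{4}
$$
the construction of Ali et al. (2017, Section 5.5), with penalty parameter one, gives $z=(\theta,\kappa,\mu)$ and
$$
F(z)=\begin{bmatrix}(M+I)\theta-q-\kappa+\mu\\ \kappa-P_{\mathcal K}(\theta+\mu)\\ \kappa-\theta\end{bmatrix}.\tag{5}
$$

## 3 The projection and its basic properties

Along the ray through $e_3$, a flat face of $\mathcal K_{\exp}$ meets a surface of unbounded curvature. We analyze this configuration in general.

A *profile* is a positive, continuous, nondecreasing function $\omega$, defined for small $t>0$, such that
$$
\lim_{t\downarrow0}\frac{\omega(t/2)}{\omega(t)}=1,\qquad \int_0\frac{\omega(t)}{t}\,dt<\infty.
$$
These conditions imply that $\omega(t)\to0$, that $t^p=o(\omega(t))$ for all $p>0$, and that $\omega(ct)/\omega(t)\to1$ locally uniformly in $c>0$.

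A closed convex cone in $\mathbf R^3$ *has profile* $\omega$ if it coincides near $e_3$ with $\{p:p_2\ge p_3\,g(p_1/p_3)\}$. Here $g$ must be $C^1$, zero for $\xi\le0$, and $C^2$ for $\xi>0$, with $\xi g''(\xi)\sim\omega(\xi)$ as $\xi\downarrow0$.

**Lemma 3.1.** *Let $\mathcal K$ have profile $\omega$, and let $w^\star=e_3$. As $h\to0$, uniformly over $D\in\mathcal J_{P_{\mathcal K}}(e_3+h)$, the error (2) satisfies*
$$
r=\lambda\,\omega(\|h\|)\,(-h_2,-h_1,0)+o\big(\|h\|\,\omega(\|h\|)\big)
$$
*for some $\lambda=\lambda(h,D)\in[0,1]$. On each sector $h_1\ge c\|h\|$, $h_2\le-c\|h\|$, with $c>0$ fixed, we may take $\lambda=1$, and $D=\operatorname{diag}(1,0,1)+o(1)$.*

**Lemma 3.2.**

(a) *The cone $\mathcal K_{\exp}$ has profile $\omega_{\exp}(t)=1/\log^2(1/t)$. So does $\mathcal K_{\exp}^\circ$, in the orthonormal coordinates $(s_2,s_1,-s_3)$.*

(b) *The cone $\mathcal K_{\rm dexp}=\operatorname{cl}\{p:p_2>0,\ p_2\exp(\exp(p_1/p_2))\le p_3\}$ has profile $1/\big(\log(1/t)\,(\log\log(1/t))^2\big)$.*

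(c) *Every profile is the profile of some cone, which can be taken tame if the profile is tame.*

Combining these with an analysis of the remaining points gives the exact modulus.

**Theorem 3.3.** *The projection $P$ onto $\mathcal K_{\exp}$ is strongly semismooth at $w$ unless $w$ is a nonzero multiple of $e_3$. At every nonzero multiple of $e_3$,*
$$
\lim_{t\downarrow0}\ m_P(w;t)\,\log^2(1/t)=1,
$$
*so $P$ is not $p$-order semismooth there for any $p>0$.*

One might hope to encode complementarity by a better-behaved residual, such as an analogue of the Fischer–Burmeister function. No residual with a Lipschitz error bound improves the modulus.

**Lemma 3.4.** *Let $\mathcal G=\{(p,s)\in\mathcal K_{\exp}\times\mathcal K_{\exp}^\circ:p^Ts=0\}$. Suppose $G$ is locally Lipschitz on $\mathbf R^6$, vanishes on $\mathcal G$, and satisfies $\operatorname{dist}(\cdot,\mathcal G)\le C\|G(\cdot)\|$ near $(e_3,0)$. Then $\limsup_{t\downarrow0}m_G((e_3,0);t)\log^2(1/t)>0$.*

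## 4 Convergence guarantees

We use two conditions. They are local counterparts of conditions (A6) and (A3)(iii) of Ali et al. (2017).

- **A1.** The map $F$ is locally Lipschitz, $F(z^\star)=0$, and all elements of $\mathcal J_F(z^\star)$ are invertible.
- **A2.** The tolerances satisfy $\varepsilon^{(k)}\le C\|F(z^{(k)})\|$, for a fixed constant $C$.

First, we show that tameness alone limits how bad the modulus can be.

**Theorem 4.1 (Tame maps satisfy a Dini condition).** *If $G$ is tame and locally Lipschitz near $z$, then*
$$
\int_0\frac{m_G(z;t)}{t}\,dt<\infty,\qquad m_G(z;t)=o\left(\frac1{\log(1/t)}\right).
$$

Conversely, Lemmas 3.1 and 3.2(c) show that every tame profile is asymptotic to the modulus of a tame cone projection.

**Theorem 4.2 (Local iteration bounds).** *Assume (A1) and (A2), and start close enough to $z^\star$. In each case below, the method takes unit steps and converges to $z^\star$.*

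(a) *If $F$ is tame, then $\|z^{(k)}-z^\star\|\le\delta$ within $(1+o(1))\Lambda(\delta)$ iterations, as $\delta\to0$.*

(b) *Let $F(z)=A_0z+a+A_1P_{\mathcal K}(A_2z)$, where $A_2$ has full row rank and $\mathcal K$ is a product of polyhedral, second-order, semidefinite, exponential and dual exponential cones. Then $(\frac12+o(1))\Lambda(\delta)$ iterations suffice.*

(c) *In case (b), convergence is quadratic if no exponential or dual exponential block of $A_2z^\star$ is a nonzero multiple of $e_3$.*

## 5 Examples

A large modulus does not by itself make Newton's method slow, because the iterates may leave the region where the linearization is poor. Our examples keep them there.

Both examples have the form (4), with $M=I+T$, $q=w^\star$, $\|T\|\le\frac12$, and $TP_{\mathcal K}(w^\star)=0$. The zero of (5) is then $\theta^\star=\kappa^\star=P_{\mathcal K}(w^\star)$, $\mu^\star=w^\star-\theta^\star$. All generalized Jacobians of (5), at all points, are invertible with uniformly bounded inverses (Section S.7), so (A1) holds. We write
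$$
E=\|z-z^\star\|,\qquad h=\theta+\mu-w^\star.
$$

### 5.1 One exponential cone

Let $\mathcal K=\mathcal K_{\exp}$, $w^\star=e_3$, and $T=-\frac12ff^T$, where $f=(1,-1,0)/\sqrt2$. Problem (4) becomes
$$
\text{minimize}\quad\tfrac12\|\theta\|^2-\tfrac18(\theta_1-\theta_2)^2-\theta_3\qquad\text{subject to}\quad\theta\in\mathcal K_{\exp}.\tag{6}
$$
Its cone form, with variables $x\in\mathbf R^3$ and $x_4\in\mathbf R$, is
$$
\text{minimize}\quad x_4\qquad\text{subject to}\quad e_3+x\in\mathcal K_{\exp},\quad\big\|(M^{1/2}x,\ x_4-\tfrac12)\big\|\le x_4+\tfrac12.\tag{7}
$$

For the generic solver on (7), let $z^\star$ be the solution with $\tau=1$. We normalize by $\tau$: here $E=\|z/\tau-z^\star\|$, and $e_3+h$ is the exponential block of $(s-\tilde u_y)/\tau$. The direction $\Delta=-z$ always solves the Newton system for (3), and it leads to the trivial solution. We exclude such behavior with one more condition.

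- **A3.** For the generic solver, the $\tau$-components of $z^{(0)}$ and of all $z^{(k)}+\Delta^{(k)}$ lie in $[1/C,C]$.

For large $C$, directions satisfying both (A2) and (A3) exist (Section S.7).

**Theorem 5.1 (Exact rate).** *Consider the specialized solver on (6) under (A2), or the generic solver on (7) under (A2) and (A3). There is an open set $\mathcal U$, with $z^\star$ in its closure, such that every run starting in $\mathcal U$ takes unit steps and satisfies*
$$
\|h^{(k+1)}\|=\left(\tfrac23+o(1)\right)\frac{\|h^{(k)}\|}{\log^2(1/\|h^{(k)}\|)},\qquad E^{(k)}=\Theta(\|h^{(k)}\|).
$$
*The first $k$ with $E^{(k)}\le\delta$ is $(\frac12+o(1))\Lambda(\delta)$. Equivalently, $E^{(k)}=(k!)^{-2+o(1)}$.*

The slow phase also occurs on problems for which the method is locally quadratically convergent.

**Corollary 5.2.** *Fix a starting point in $\mathcal U$ for the specialized solver, and replace $q=e_3$ by any $q'$ with $\|q'-e_3\|\le\delta^2$. With exact directions and unit steps, at least $(\frac12-o(1))\Lambda(\delta)$ iterations are needed to come within $\delta/2$ of the new solution. Yet Theorem 4.2(c) applies whenever $q'\notin\mathbf Re_3$.*

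### 5.2 Arbitrary step sizes

In (6), successive values of $h$ are nearly parallel, so a slightly longer step could help. In the next example, the Newton step rotates $h$, and no step size can compensate.

Let $\omega$ be a profile, and let $\mathcal K=\mathcal K_0\times\dots\times\mathcal K_4$. Suppose that, in orthonormal coordinates chosen separately for each block, the cones $\mathcal K_0,\mathcal K_2,\mathcal K_3$ and the polars $\mathcal K_1^\circ,\mathcal K_4^\circ$ have profile $\omega$. In these coordinates, let $w^\star=(e_3,\dots,e_3)$, and identify the first two entries of each block with a complex number. Define the real-linear isometry $V:\mathbf C\to\mathbf R^{15}$ and the symmetric matrix $T$ by
$$
(V\zeta)_j=\frac1{\sqrt5}\big(e^{2\pi\mathrm ij/5}\zeta,\ 0\big),\qquad T=\frac1{25}VSV^T,\qquad S\zeta=\bar\zeta.
$$
The Hessian $M=I+T$ has condition number $13/12$.

**Theorem 5.3 (Lower bound for every step size).** *There is $R>0$ with the following property. Suppose $h\in\operatorname{range}T$ and $0<\|h\|\le R$. Take an exact Newton direction for (5), using any generalized Jacobian, and any step size $t\in\mathbf R$. Then the next iterate satisfies*
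$$
h^+\in\operatorname{range}T,\qquad\|h^+\|\ge\frac{\|h\|\,\omega(\|h\|)}{5000}.
$$

The condition $h\in\operatorname{range}T$ holds after any exact unit step. It also holds if $\mu$ is initialized to the negative gradient $q-M\theta$. In that case $h=-T\theta$, which is nonzero for all $\theta$ outside a subspace of codimension two.

**Corollary 5.4.** *Consider a run with exact directions and arbitrary real step sizes, such that $0\ne h^{(0)}\in\operatorname{range}T$ and $\|h^{(k)}\|\le R$ for all $k$.*

(a) *For $\mathcal K=\mathcal K_{\exp}^5$, reaching $E^{(k)}\le\delta$ takes at least $(\frac12-o(1))\Lambda(\delta)$ iterations.*

(b) *For three copies of $\mathcal K_{\rm dexp}$ and two of its polar, it takes at least $(1-o(1))\Lambda(\delta)$ iterations. Hence the constant in Theorem 4.2(a) is sharp.*

## 6 Discussion

Under (A1) and (A2), the local analysis of Newton-ADMM on the exponential cone can be strengthened in two ways. Convergence is quadratic away from one line, and on that line the error is at most $(k!)^{-2+o(1)}$. The second bound cannot be improved, even for nearly perfectly conditioned objectives and arbitrary line searches.

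Our lower bounds concern Newton steps for (3) and (5), from the starting points described above. They do not apply to methods that detect the exceptional line and treat it separately, in the spirit of the correction steps of Feng, Ding and Li (2024) for semidefinite programs. We also make no claim about whether a particular linear solver produces directions satisfying (A3).

---

# Supplement

## S.1 Proof of Lemma 3.1

Let $\varphi(p)=p_3g(p_1/p_3)-p_2$ and $\xi=p_1/p_3$. Almost every $w=e_3+h$ near $e_3$ falls into one of three cases.

1. It is interior to $\mathcal K$, and $D=I$.
2. It lies outside $\mathcal K$ and projects to a point with $\xi<0$, and $D=\operatorname{diag}(1,0,1)$.
3. It equals $p+d\,\nabla\varphi(p)$, where $p=P_{\mathcal K}(w)$, $\varphi(p)=0$, $\xi>0$ and $d>0$.

In the first two cases, (2) gives $r=0$, and we take $\lambda=0$. For small $h$, neither case occurs in the sector of the lemma.

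In the third case,
$$
n:=\nabla\varphi(p)=(g'(\xi),-1,-\Omega),\qquad\nabla^2\varphi(p)=\frac{g''(\xi)}{p_3}aa^T,\qquad a=(1,0,-\xi),
$$
where
$$
\Omega=\xi g'(\xi)-g(\xi)=\int_0^\xi s\,g''(s)\,ds\sim\xi\,\omega(\xi).
$$
The last relation follows by dominated convergence, after substituting $s=\xi s'$.

Let $\Pi$ be the orthogonal projector onto $n^\perp$, and put $b=\Pi a$ and $\sigma=d\,g''(\xi)/p_3$. Differentiating $w=p+d\,\nabla\varphi(p)$ and $\varphi(p)=0$ gives $\Pi\dot w=(I+\sigma bb^T)\dot p$, with $\dot p\in n^\perp$. By the implicit function theorem,
$$
D=\Pi-\frac{\sigma\,bb^T}{1+\sigma\|b\|^2}.\tag{S.1}
$$
We have $n=-e_2+o(1)$, $b=e_1+o(1)$, and $b^Te_3=-\xi+(a^Tn)\Omega/\|n\|^2=-\xi(1+o(1))$. Hence, by (2),
$$
r=De_3-e_3=\frac{\sigma\xi}{1+\sigma}\,(e_1+o(1))-\Omega\,(e_2+o(1)).\tag{S.2}
$$

Write $t=\|h\|$. Nonexpansiveness gives $\xi,d=O(t)$. The first two coordinates of $w=p+dn$ then give $\xi=h_1+o(t)$ and $d=-h_2+o(t)$. Since $\sigma\xi\sim d\,\omega(\xi)$, the first coefficient in (S.2) equals $\lambda\,d\,\omega(t)+o(t\omega(t))$, where
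$$
\lambda=\min\left\{1,\ \frac{\omega(\xi)}{(1+\sigma)\,\omega(t)}\right\}.
$$

To treat the second coefficient, fix $c'\in(0,1)$. If $\xi\ge c't$, then $\sigma\to0$ and $\omega(\xi)/\omega(t)\to1$, so $\lambda\to1$ and $\Omega=\lambda\xi\omega(t)+o(t\omega(t))$. If $\xi<c't$, then $\Omega$ and $\lambda\xi\omega(t)$ both lie in $[0,2c't\omega(t)]$ for small $t$. As $c'$ is arbitrary, $\Omega=\lambda\xi\omega(t)+o(t\omega(t))$ holds uniformly.

Therefore $r=\lambda\omega(t)(d,-\xi,0)+o(t\omega(t))$, which is the claimed expansion. In the sector, $\xi\ge ct/2$ for small $t$, so $\lambda\to1$ and $\sigma\to0$. Then (S.1) gives $D\to\operatorname{diag}(1,0,1)$.

These estimates pass to limits and convex combinations of Jacobians. For the sector statement, we apply them on the larger sector with constant $c/2$. ∎

## S.2 Proof of Lemma 3.2

Write $\ell=\log(1/y)$.

(a) For $\xi>0$, the function $y=g(\xi)$ is the inverse of $\xi=y(\ell+a)$, with $a=0$ for $\mathcal K_{\exp}$ and $a=1$ for its polar. Thus
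$$
g'(\xi)=\frac1{\ell+a-1}\to0,\qquad\xi g''(\xi)=\frac{\ell+a}{(\ell+a-1)^3}.
$$
Since $\ell\sim\log(1/\xi)$, the claim follows.

(b) Now $\xi=y\log\ell$, so that
$$
g'(\xi)=\frac1{\log\ell-1/\ell}\to0,\qquad\xi g''(\xi)=\frac{(\ell^{-1}+\ell^{-2})\log\ell}{(\log\ell-1/\ell)^3}\sim\frac1{\ell\log^2\ell}.
$$
Again $\ell\sim\log(1/\xi)$.

(c) Let $g''(\xi)=\omega(\xi)/\xi$ on a small interval $(0,\xi_0)$, and let $g''=0$ elsewhere. This function is integrable, so integrating twice from $0$ gives a convex $C^1$ function $g$. Take the closure of the epigraph of its perspective. Antiderivatives of continuous tame functions are definable in the Pfaffian closure, which is o-minimal (Speissegger, 1999). ∎

## S.3 Proof of Theorem 3.3

**The exceptional line.** Lemmas 3.1 and 3.2(a) give $m_P(e_3;t)\le(1+o(1))\omega_{\exp}(t)$, and $h=t(1,-1,0)/\sqrt2$ attains this bound asymptotically. The linearization errors of $P$ and $P_{\mathcal K_{\exp}^\circ}=I-P$ are negatives of each other, so the same holds at $-e_3$. Homogeneity gives $m_P(cw;t)=m_P(w;t/c)$ for $c>0$, which covers the other nonzero multiples of $e_3$.

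**The other points.** At $w^\star=0$, (2) gives $r=0$. So let $w^\star\notin\mathbf Re_3$.

Up to a null set, $\mathbf R^3$ is the union of five open regions (Friberg, 2023). The projection is linear on four of them: the interiors of $\mathcal K_{\exp}$ and $\mathcal K_{\exp}^\circ$, and the two open orthants with $w_1,w_2<0$. If $w^\star$ is in the closure of one of these four, then $r=0$ on it. The fifth region is
$$
\mathcal R=\{\eta\,p(\rho)+\nu\,n(\rho):\eta,\nu>0,\ \rho\in\mathbf R\},\qquad p(\rho)=(\rho,1,e^\rho),\quad n(\rho)=(1,1-\rho,-e^{-\rho}),
$$
on which $P=\eta\,p(\rho)$. It suffices to show that, if $w^\star\in\operatorname{cl}\mathcal R$, then $P|_{\mathcal R}$ has a smooth extension near $w^\star$. Taylor's theorem then gives $r=O(\|h\|^2)$.

The unit vectors along $p(\rho)$ and $n(\rho)$ each extend continuously and injectively to $\rho\in[-\infty,\infty]$. At least one of $P(w^\star)$ and $w^\star-P(w^\star)$ is nonzero. Hence $\rho$ has a limit $\rho^\star$ as $w\to w^\star$ in $\mathcal R$. We check that the parametrization $\eta p+\nu n$ is a local diffeomorphism at the limiting parameters.

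*Case 1: $\rho^\star$ is finite.* Let $b$ be a unit vector orthogonal to $p$ and $n$. Since $p^Tn=p'^Tn=p^Tn'=0$, we have $(b^Tp')(b^Tn')=p'^Tn'=1$. The limiting values of $\eta,\nu$ are nonnegative and not both zero, so $b^T(\eta p'+\nu n')\ne0$. The three partial derivatives $p$, $n$ and $\eta p'+\nu n'$ are therefore independent.

*Case 2: $\rho^\star=+\infty$.* Use the parameter $a=1/\rho$, and rescale the generators to
$$
p=(a^{-1}e^{-1/a},\ e^{-1/a},\ 1),\qquad n=(a,\ a-1,\ -ae^{-1/a}).
$$
They extend smoothly to $a\le0$ when the exponential terms are set to zero there. At $a=0$, the partial derivatives are $e_3$, $-e_2$ and $\nu(1,1,0)$. These are independent, because $w^\star\notin\mathbf Re_3$ forces $\nu>0$.

*Case 3: $\rho^\star=-\infty$.* Use $a=-1/\rho$, and rescale to
$$
p=(-1,\ a,\ ae^{-1/a}),\qquad n=(e^{-1/a},\ (1+a^{-1})e^{-1/a},\ -1).
$$
At $a=0$, the partial derivatives are $-e_1$, $-e_3$ and $\eta e_2$. These are independent, because $w^\star\notin\mathbf Re_3$ forces $\eta>0$.

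In each case, composing $\eta p$ with the local inverse gives the required extension. ∎

## S.4 Proof of Lemma 3.4

Let $g$ and $\varphi$ describe $\mathcal K_{\exp}$ as in Section S.1, so that $g(t)\sim t/\log(1/t)$. Put $z_t=(e_3+te_1,0)$.

Since $((t,g(t),1),0)\in\mathcal G$, we have $\operatorname{dist}(z_t,\mathcal G)\le g(t)$. Near $e_3$, the function $\varphi$ is $2$-Lipschitz and is nonpositive on the cone, while $\varphi(e_3+te_1)=g(t)$. Hence $\operatorname{dist}(z_t,\mathcal G)\ge g(t)/2$.

It follows that $a(t)=G(z_t)/t$ tends to zero, and that $\|a(t)\|\ge c/\log(1/t)$ for some $c>0$. For almost every $t$, the derivative of $G(z_t)$ equals $J(e_1,0)$ for some $J\in\mathcal J_G(z_t)$. Thus $\|a'(t)\|\le m_G(z_0;t)/t$, and
$$
\int_0^t\frac{m_G(z_0;s)}s\,ds\ \ge\ \frac c{\log(1/t)}\ =\ c\int_0^t\frac{\omega_{\exp}(s)}s\,ds.
$$
This rules out $m_G(z_0;s)=o(\omega_{\exp}(s))$. ∎

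## S.5 Proof of Theorem 4.1

We use three facts about a fixed o-minimal structure.

1. A definable family of nonempty sets has a definable selection (van den Dries, 1998).
2. A definable function of one variable is $C^1$ and monotone on some interval $(0,t_0)$ (van den Dries, 1998).
3. If $\psi$ is real-valued, definable and locally Lipschitz, and $\gamma$ is an absolutely continuous curve, then, for almost every $t$, we have $(\psi\circ\gamma)'(t)=v^T\gamma'(t)$ for all Clarke subgradients $v$ of $\psi$ at $\gamma(t)$ (Davis et al., 2020, Theorem 5.8).

The map $\mathcal J_G$ is definable by Carathéodory's theorem, and so is $m(t)=m_G(z;t)$. Select definable maximizers $h(t)$ and $J(t)$, and put
$$
a(t)=\frac{h(t)}t,\qquad b(t)=\frac{G(z+h(t))-G(z)}t.
$$
Both curves are bounded and coordinatewise monotone near $0$, so both have finite length there.

Each row of $J(t)$ is a Clarke subgradient of the corresponding component of $G$. The third fact therefore gives $(tb)'=J\,(ta)'$ almost everywhere, i.e.,
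$$
b-Ja=t\,(Ja'-b').
$$
The left side has norm $m(t)$. If $L$ is a local Lipschitz constant of $G$, then $m(t)/t\le L\|a'(t)\|+\|b'(t)\|$, which is integrable near $0$.

Finally, $m$ is monotone near $0$, and integrability forces it to be nondecreasing. Hence
$$
\tfrac12\,m(t)\log(1/t)\le\int_t^{\sqrt t}\frac{m(s)}s\,ds\to0.\qquad∎
$$

## S.6 Proof of Theorem 4.2

We start with a counting lemma.

**Lemma S.1.** *Let $\omega$ be positive and nondecreasing on $(0,R]$, with $\log(1/\omega(t))\sim a\log\log(1/t)$ for some $a>0$. Let $E_k\in(0,R]$, and let $k(\delta)$ be the first index with $E_k\le\delta$.*

(i) *If $E_{k+1}\le\min\{\frac12,C\omega(E_k)\}E_k$ for all $k$, then $k(\delta)\le(1/a+o(1))\Lambda(\delta)$.*

(ii) *If $E_{k+1}\ge c\,\omega(E_k)E_k$ for all $k$, with $c>0$, then $k(\delta)\ge(1/a-o(1))\Lambda(\delta)$.*

*Proof.* Let $L=\log(1/\delta)$. In (i), $\log(1/E_k)$ reaches $L/\log^2L$ within $O(L/\log^2L)=o(\Lambda(\delta))$ steps. After that, each step increases it by at least $(a-o(1))\log L$. In (ii), each step before $k(\delta)$ increases it by at most $\log(1/(c\,\omega(\delta)))=(a+o(1))\log L$. ∎

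The next estimate is the standard one of Qi and Sun (1993). Let $E=\|z-z^\star\|$ and $m(t)=m_F(z^\star;t)$. In all three cases $F$ is tame, so $m(t)\to0$. By (A1) and upper semicontinuity, the matrices $J\in\mathcal J_F(z)$ have uniformly bounded inverses near $z^\star$. Since
$$
\|F(z)-J(z-z^\star)\|\le E\,m(E),
$$
we get $\|F(z)\|=\Theta(E)$. With (A2), we also get
$$
\|z+\Delta-z^\star\|=O\big(E\,m(E)+E^2\big).
$$
Thus, near $z^\star$, the unit step is accepted and at least halves the error.

For (a), apply Theorem 4.1 and Lemma S.1(i), with $\omega(t)=1/\log(1/t)$.

For (b) and (c), every element of $\mathcal J_F(z)$ has the form $A_0+A_1DA_2$, with $D\in\mathcal J_{P_{\mathcal K}}(A_2z)$. Projections onto polyhedral, second-order and semidefinite cones are strongly semismooth (Sun and Sun, 2002; Chen, Sun and Sun, 2003). Also, $P_{\mathcal K_{\exp}^*}(w)=w+P_{\mathcal K_{\exp}}(-w)$. Theorem 3.3 therefore gives $m(t)=O(\omega_{\exp}(t))$ in case (b), where Lemma S.1(i) applies with $a=2$. In case (c), it gives $m(t)=O(t)$. ∎

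## S.7 Proofs of Theorem 5.1 and Corollary 5.2

Let $D$ be the chosen Jacobian of the projection at $w^\star+h$, let $r$ be as in (2), and define
$$
N=-T(I+DT)^{-1}r=-(I+TD)^{-1}Tr.\tag{S.3}
$$
The inverses have norm at most $2$, because $\|T\|\le\frac12$ and $\|D\|\le1$.

Given another point $z'$, let $\varrho=F(z)+J(z'-z)$, and let $E'$ and $h'$ be the quantities associated with $z'$. For the generic solver, $\varrho=Jz'$, and we assume that $z'$ has $\tau'=1$. We first show that, for both solvers and small $E$,
$$
E'=O(\|r\|+E^2+\|\varrho\|),\qquad h'=N+O(E^2+\|\varrho\|).\tag{S.4}
$$
A prefix $\mathrm d$ denotes a component of $z'-z^\star$.

**The specialized solver.** The three blocks of $\varrho$ are
$$
(M+I)\,\mathrm d\theta-\mathrm d\kappa+\mathrm d\mu,\qquad\mathrm d\kappa-Dh'-r,\qquad\mathrm d\kappa-\mathrm d\theta.
$$
Up to $O(\|\varrho\|)$, they give $\mathrm d\kappa=\mathrm d\theta$, $\mathrm d\mu=-M\mathrm d\theta$, $h'=-T\mathrm d\theta$, and $(I+DT)\mathrm d\theta=r$. This proves (S.4), without the $E^2$ terms. The same elimination shows that $J^{-1}$ exists and is uniformly bounded. In particular, an exact direction with step size $t$ gives
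$$
h^+=(1-t)h+tN.\tag{S.5}
$$
This paragraph applies equally to the example of Section 5.2.

**The generic solver.** Split $s$ and $y$ into blocks of sizes $3,3,1,1$, indexed by $0,1,2,3$. The solution has $x=0$, $x_4=0$, and
$$
s^\star=(e_3,0,-\tfrac12,\tfrac12),\qquad y^\star=(0,0,\tfrac12,\tfrac12).
$$
The second-order cone projection is smooth at the corresponding part $(0,-1,0)$ of $s^\star-y^\star$. Its Jacobian there is
$$
D^\star=\tfrac12\operatorname{diag}\left(I_3,\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right).
$$
At the current point, its Jacobian is therefore $D^\star+O(E)$, and its linearization error is $O(E^2)$.

Let $W=(s-\tilde u_y)/\tau$. We have $P_{\mathcal K^*}(-W)=P_{\mathcal K}(W)-W$, where $\mathcal K$ is now the product cone in (7). Let $\hat D\in\mathcal J_{P_{\mathcal K}}(W)$ be the matrix used in $J$. Up to $O(\|\varrho\|)$, the equation $Jz'=\varrho$ says that $u'=\tilde u'$ and $v'=Qu'$, that the first and last blocks of $v'$ vanish, and that $s'=\hat D(s'-y')$.

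Subtract the corresponding relations at $z^\star$, and use (2). Writing $\equiv$ for equality up to $O(E^2+EE'+\|\varrho\|)$, we obtain
$$
\mathrm ds\equiv(\mathrm dx,\ M^{1/2}\mathrm dx,\ \mathrm dx_4,\ \mathrm dx_4),\qquad\mathrm dy_0+M^{1/2}\mathrm dy_1\equiv0,\qquad\mathrm dy_2+\mathrm dy_3\equiv0,
$$
$$
\mathrm ds_0\equiv D(\mathrm ds_0-\mathrm dy_0)+r,\qquad\mathrm ds_{1:3}\equiv D^\star(\mathrm ds_{1:3}-\mathrm dy_{1:3}).
$$
The first block of $D^\star$ gives $\mathrm dy_1\equiv-M^{1/2}\mathrm dx$, and so $\mathrm dy_0\equiv M\mathrm dx$. The second block gives $\mathrm dx_4\equiv0$ and $\mathrm dy_2\equiv\mathrm dy_3$, and so $\mathrm dy_2\equiv\mathrm dy_3\equiv0$. What remains is
$$
h'\equiv-T\mathrm dx,\qquad(I+DT)\mathrm dx\equiv r.
$$
For small $E$, the term $EE'$ can be absorbed into the bound on $E'$. Since $\|r\|=O(E)$, (S.4) follows.

**Unit steps.** By Lemma 3.1, $\|r\|=o(E)$. Apply (S.4) with $z'=z$, normalized by $\tau$ for the generic solver. This gives $E=O(\|F(z)\|)$, and Lipschitz continuity gives the reverse bound.

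Now let $z'=z+\Delta$, again normalized for the generic solver. Conditions (A2) and (A3) give $\|\varrho\|=O(E^2)$, so $E'=o(E)$. Hence $\|F(z+\Delta)\|=o(\|F(z)\|)$, and the unit step is accepted.

**An invariant set.** Write $\omega=\omega_{\exp}(\|h\|)$. For small $R>0$, let
$$
\mathcal U=\{z:\ h_1>\tfrac12\|h\|,\ \ h_2<-\tfrac12\|h\|,\ \ \|h\|<R,\ \ E<\|h\|^{3/4}\},
$$
with $\tau>0$ for the generic solver. This set is open. It contains the points obtained from $z^\star$ by adding a small positive multiple of $f$ to $\mu$, or to $s_0$ for the generic solver.

On $\mathcal U$, we have $f^Th>\|h\|/\sqrt2$. Lemma 3.1 gives $f^Tr=(1+o(1))\,\omega\,f^Th$ and $f^TDf=\frac12+o(1)$. Since $T=-\frac12ff^T$,
$$
N=\frac{f^Tr}{2-f^TDf}\,f=\left(\tfrac23+o(1)\right)\omega\,(f^Th)\,f.
$$
Moreover, $E^2<\|h\|^{3/2}=o(\omega\|h\|)$. So (S.4) gives
$$
h'=\tfrac23\,\omega\,(f^Th)\,(f+o(1)),\qquad E'=O(\|h'\|).
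$$
For small $R$, the next iterate therefore lies in $\mathcal U$, and $\|h'\|\le\|h\|/2$. Along the run, $h^{(k)}/\|h^{(k)}\|\to f$, which yields the stated recurrence. Since $\|h\|\le\sqrt2E$, we also have $E^{(k)}=\Theta(\|h^{(k)}\|)$. Both parts of Lemma S.1, with $a=2$, now give the iteration count. ∎

**Compatibility of (A2) and (A3).** Let $\tau=1$. Choose $u'=\tilde u'=(x',y',1)$ and $v'=(0,s',0)$, where $x'\in\mathbf R^4$, $y'$ and $s'$ solve the square system
$$
A^Ty'+c=0,\qquad s'=b-Ax',\qquad s'=\hat D(s'-y').
$$
The elimination above did not use the last row of $Q$. It therefore shows that this system is nonsingular, and that $E'=O(E)$.

The only nonzero entry of $Jz'$ is $-c^Tx'-b^Ty'=-y'^Ts'$. With $W'=s'-y'$, this equals $W'^T\hat D(I-\hat D)W'$. By Section 2.2, $\hat D(I-\hat D)W=0$, so the entry is $O(\|W'-W\|^2)=O(\|F(z)\|^2)$. Thus $\Delta=z'-z$ satisfies both conditions when $C$ is large.

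**Proof of Corollary 5.2.** Let $E$ measure distance to the unperturbed solution. An exact step for the perturbed problem satisfies the unperturbed Newton equation with $\|\varrho\|\le\delta^2$. This is at most $E^2$ while $E\ge\delta$, so the invariant set argument applies until $E<\delta$. That takes at least $(\frac12-o(1))\Lambda(\delta)$ iterations. By strong convexity, the solution moves by $O(\delta^2)$, which proves the count.

At the perturbed solution, $w=\theta+\mu$ satisfies $q'=w+TP_{\mathcal K}(w)$. If $w\in\mathbf Re_3$, then $TP_{\mathcal K}(w)=0$, and so $q'\in\mathbf Re_3$. This proves the last claim. ∎

## S.8 Proofs of Theorem 5.3 and Corollary 5.4

Write $h=V\zeta$, $\omega=\omega(|\zeta|)$, and $\phi_j=2\pi j/5$. Let $\chi_j=1$ for $j=0,2,3$, and let $\chi_j=-1$ for $j=1,4$. Then
$$
\chi_j\cos(2\phi_j)\ge\cos(2\pi/5)>0.3\qquad\text{for all }j.
$$

In complex notation, the map $(h_1,h_2)\mapsto(-h_2,-h_1)$ is $h\mapsto-\mathrm i\bar h$. Passing to the polar cone negates the linearization error. So Lemma 3.1 gives, in block $j$,
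$$
r_j=\frac{\chi_j\lambda_j\,\omega}{\sqrt5}\big(-\mathrm i\,e^{-\mathrm i\phi_j}\bar\zeta,\ 0\big)+o(\omega|\zeta|),\qquad\lambda_j\in[0,1].
$$
For some $j$, the argument of $e^{\mathrm i\phi_j}\zeta$ is within $\pi/5$ of $-\pi/4$. That block lies in the sector of Lemma 3.1 with $c=\sin(\pi/20)$, so we may take its $\lambda_j$ to be $1$. Summing over the blocks,
$$
V^Tr=-\mathrm i\,\gamma\,\omega\,\bar\zeta+o(\omega|\zeta|),\qquad\gamma=\frac15\sum_j\chi_j\lambda_je^{-2\mathrm i\phi_j}.
$$
Every term of $\gamma$ has nonnegative real part, so $\operatorname{Re}\gamma>0.06$. Also, $|\gamma|\le1$.

We have $(I+TD)V=V(I+H)$, where $H=\frac1{25}SV^TDV$ has norm at most $\frac1{25}$. Hence $\|(I+H)^{-1}-I\|\le\frac1{24}$. By (S.3), $N=V\nu$ with $\nu=-\frac1{25}(I+H)^{-1}SV^Tr$, and so
$$
\frac\nu\zeta=-\frac\omega{25}\,(\mathrm i\bar\gamma+\beta),\qquad|\beta|\le\frac1{24}+o(1).
$$
Since $\operatorname{Im}(\mathrm i\bar\gamma)=\operatorname{Re}\gamma$ and $0.06-\frac1{24}>0.01$, we obtain, for small $R$,
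$$
\left|\operatorname{Im}\frac\nu\zeta\right|\ge\frac\omega{2500},\qquad\left|\frac\nu\zeta\right|\le\frac12.
$$

By (S.5), $h^+=V\zeta^+$, where $\zeta^+/\zeta=1-t+t\nu/\zeta$. If $|t|\ge\frac12$, the imaginary part of this ratio has absolute value at least $\omega/5000$. If $|t|<\frac12$, the ratio has absolute value at least $\frac14$, which exceeds $\omega/5000$ for small $R$. This proves Theorem 5.3.

For Corollary 5.4, Lemma 3.2(a) lets us take all five cones to be $\mathcal K_{\exp}$, using the coordinates $(w_2,w_1,-w_3)$ in blocks $1$ and $4$. Lemma 3.2(b) covers the second product. Apply Lemma S.1(ii) to $\|h^{(k)}\|\le\sqrt2E^{(k)}$, with $a=2$ and $a=1$, respectively.

In the second case, $F$ is tame and satisfies (A1). Runs with exact directions and the usual backtracking, started close to $z^\star$ with $0\ne h^{(0)}\in\operatorname{range}T$, stay close to $z^\star$ by Section S.6. They therefore take exactly $(1+o(1))\Lambda(\delta)$ iterations. ∎
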